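# Polynomial-Time Limits of Debiased Matrix Factorization with Noisy Feedback, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings in recommender systems are often both missing not at random (MNAR) and subject to outcome measurement errors (OME). The OME-DR estimator of Li et al. (KDD 2024) addresses both problems, but it can remain biased when its flip rates or propensities are wrong. We determine how much of this bias an efficient method can remove when those errors may vary across user-item pairs.

We consider $N\times N$ logistic matrix factorization with bounded embeddings of dimension $k\ge\exp((\log N)^c)$ for some $c>1/2$, and sparse data with many more than $k^4$ ratings per user. To every polyhedral model of uncertainty about the feedback we attach a number $\beta\in[0,1]$. Assume that Learning with Errors (LWE) is subexponentially hard, and let $N\to\infty$ and then the Bayes error tend to zero. Then the best worst-case error in polynomial time is exactly $\beta/2$ for estimating the true prediction inaccuracy, and exactly $\min\{\beta,1/2\}$ for predicting the true preferences. Exhaustive search has vanishing error whenever $\beta<1$.

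In particular, with exact propensities, the bias that OME-DR incurs from inaccurate flip rates is optimal in polynomial time, including its constant. Moreover, known flips and unknown rating-dependent selection are each harmless alone, but together they impose an error proportional to their product.

## 1 Introduction

A recommender system sees only the ratings that users choose to give, and those ratings may differ from what the users actually prefer. Li et al. [13] study the two problems together. They evaluate a model by its *true prediction inaccuracy*, the average loss against the true preferences over all user-item pairs. They propose the OME-EIB, OME-IPS and OME-DR estimators of this quantity, and use OME-DR to train a matrix factorization (MF) model.

Their generalization bound contains a bias term that does not shrink with more data. Its first-order dependence on the flip rates is not protected by double robustness. The analysis also treats selection as independent of the noisy rating, given the features of the pair.

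There is a good reason to hope for more. The estimators correct each rating separately, whereas MF ties all the ratings together. We show that, for nearly deterministic preferences, this structure can be strong enough to remove the bias. However, under a standard cryptographic assumption, no efficient algorithm can make full use of it, and we find the exact error that remains.

Our results concern logistic MF with small Bayes error and growing dimension, in the regime stated in Section 3.1. The errors in the flip rates or propensities may vary across pairs. The contributions are as follows.

- We define a number $\beta$ for every polyhedral feedback model. Assuming subexponential hardness of LWE, no polynomial-time method has worst-case estimation error below $\beta/2$, or worst-case misclassification rate below $\min\{\beta,1/2\}$.
- We give a polynomial-time algorithm that attains both values as the Bayes error tends to zero. Exhaustive search attains zero in the same limit if $\beta<1$.
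- We deduce that OME-DR with exact propensities is asymptotically optimal among efficient estimators under inaccurate flip rates. We also find the exact joint cost of flips and rating-dependent selection.

The closest lower bounds concern halfspaces with Massart noise [6, 7, 15]. The LWE reduction in [7] loses a constant factor. It also filters examples by rejection sampling, so its feature distribution depends on the secret. This is an obstacle for a rating matrix, where all users share the items and every pair counts in the loss. Our construction discards no pair and loses no constant.

## 2 Preliminaries

### 2.1 Task Formulation

There are $N$ users and $N$ items. For a matrix $X$, we write $\langle X\rangle$ for the average of its entries. Products and functions of $N\times N$ matrices are taken entrywise. We use the norm
$$\|X\|_\square=\max_{\mathbf f,\mathbf f'\in\{\pm1\}^N}N^{-2}\,\mathbf f^\top X\mathbf f'.$$

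Let $\mathbf R^*\in\{0,1\}^{N\times N}$ hold the true preferences, and let $\hat{\mathbf R}\in[0,1]^{N\times N}$ hold the predictions. The loss $\ell$ is the absolute or the squared error. For both losses, the true prediction inaccuracy is $\mathcal P^*=\mathcal P(\hat{\mathbf R},\mathbf R^*)$, where
$$\mathcal P(\hat{\mathbf R},X)=\langle \ell(\hat{\mathbf R},0)+GX\rangle,\qquad G=1-2\hat{\mathbf R}.$$
Let $H(t)$ be the least expected loss of a constant prediction for a $\mathrm{Bern}(t)$ label. Thus $H(t)=\min\{t,1-t\}$ for absolute error and $H(t)=t(1-t)$ for squared error.

### 2.2 Existing Estimators

The noisy rating $r_{u,i}$ flips a true 1 with probability $\rho_{01}$ and a true 0 with probability $\rho_{10}$. It is observed when $o_{u,i}=1$. Let $\kappa=1-\rho_{01}-\rho_{10}>0$, and let hats denote estimates. Given imputed errors $\bar e_{u,i}$, the OME-DR estimator [13] is the average of
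$$\bar e_{u,i}+\frac{o_{u,i}}{\hat p_{u,i}}(\tilde e_{u,i}-\bar e_{u,i}),\qquad \tilde e_{u,i}=\ell(\hat r_{u,i},0)+G_{u,i}\frac{r_{u,i}-\hat\rho_{10}}{\hat\kappa}.\tag{1}$$

### 2.3 Hardness Assumption

Let $\mathbf s$ be uniform on $\{\pm1\}^n$. An LWE sample is a pair $(\mathbf h,d)$, where $\mathbf h$ is uniform on $[-\frac12,\frac12)^n$ and $d=\mathbf s^\top\mathbf h+e \bmod 1$, with independent $e\sim\mathcal N(0,1/n)$. In a null sample, $d$ is uniform and independent of $\mathbf h$.

**Assumption 1.** For every $\alpha<1$, no algorithm using $2^{O(n^\alpha)}$ time and samples distinguishes LWE samples from null samples with advantage $2^{-O(n^\alpha)}$ for all large $n$.

Diakonikolas et al. [7, Lemma 2.5] derive this statement, with any inverse-polynomial noise level, from the standard subexponential LWE assumption. Adding independent noise gives the form above. As usual, real numbers are handled to $\mathrm{poly}(n)$ bits.

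## 3 Methodology

### 3.1 Task Formulation under Uncertain Feedback

**Preferences.** User $u$ and item $i$ have unknown embeddings $\mathbf w_u,\mathbf q_i\in[-1,1]^k$. With $\sigma$ the sigmoid function, let
$$\Theta_{u,i}=\mathbf w_u^\top\mathbf q_i,\qquad \Gamma=\sigma(\Theta),\qquad r^*_{u,i}\sim\mathrm{Bern}(\Gamma_{u,i}).$$
Put $\Xi=\min\{\Gamma,1-\Gamma\}$. We require the Bayes error $\langle\Xi\rangle$ to be at most $\zeta$, where $0<\zeta<1/e$. This takes the place of weak separability in [13]: for small $\zeta$, most pairs are almost perfectly positive or almost perfectly negative.

**Feedback.** Each pair leaves a record $z_{u,i}$, which is one of $K$ rating values or the symbol $\perp$ for "missing". A *feedback model* is a known, fixed pair of nonempty rational polytopes $A_0,A_1\subset\mathbb R_{\ge0}^K$. Each pair has unknown vectors $a_{u,i,0}\in A_0$ and $a_{u,i,1}\in A_1$ with
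$$\mathbb P(z_{u,i}=j\mid r^*_{u,i}=y)=p\,a_{u,i,y}(j),\qquad j\ne\perp.$$
Here $p$ is a known nominal propensity, small enough for these to be probabilities. An *instance* consists of the embeddings and these vectors. Given the instance, the variables $(r^*_{u,i},z_{u,i})$ are independent across pairs.

Known nominal propensities $\hat p_{u,i}\ge p$ that vary by pair reduce to this case: keep each observed rating with probability $p/\hat p_{u,i}$.

**The number $\beta$.** Define
$$\beta_y=\max\{t\in[0,1]:\ ((1-t)A_y+tA_{1-y})\cap A_y\neq\emptyset\},\qquad \beta=\max\{\beta_0,\beta_1\}.$$
For example, $\beta_0$ is the largest share of true likes that can leave the same record distribution as no likes at all. We have $\beta<1$ exactly when $A_0$ and $A_1$ are disjoint.

**Tasks.** An *estimator* receives the records and a prediction matrix chosen before the data. Its error is its expected absolute deviation from $\mathcal P^*$. A *learner* receives the records and outputs $\hat{\mathbf R}$. Its error is $\mathbb E\mathcal P^*$.

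Let $\mathrm{Est}(\zeta)$ and $\mathrm{Learn}(\zeta)$ be the infima, over randomized polynomial-time algorithms, of the $\limsup_{N\to\infty}$ of the worst-case error. We take $k=k_N$ and $p=p_N$ to be computable in time $\mathrm{poly}(N)$, with
$$k\ge\exp((\log N)^c)\ \text{ for some }c\in(\tfrac12,1),\qquad p\to0,\qquad pN/k^4\to\infty.\tag{2}$$
For example, $k\approx N^{0.1}$ and $p\approx N^{-1/2}$ qualify, and so do some $k=N^{o(1)}$. Constants $C$ depend only on the feedback model and may change between lines.

### 3.2 Main Result

**Theorem 3.1 (Polynomial-Time Limits).** *Under Assumption 1 and (2), every feedback model satisfies*
$$0\le \mathrm{Est}(\zeta)-\frac\beta2\le C\sqrt{\zeta\log(1/\zeta)},$$
$$0\le\mathrm{Learn}(\zeta)-H(\min\{\beta,\tfrac12\})\le C\sqrt{\zeta\log(1/\zeta)}.$$
*If $\beta<1$ and running time is unrestricted, both errors are at most $C\zeta$.*

The theorem combines Theorems 3.3–3.5 below. Only the lower bounds use Assumption 1. Full proofs are in Appendix A.

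### 3.3 Alternating Calibration Approach

An unbiased surrogate for $r^*$ need not exist in our setting. We use two one-sided surrogates instead.

**Lemma 3.2 (One-Sided Surrogates).** *For each $y\in\{0,1\}$ there is a rational affine function $\phi_y$ with $0\le\phi_y\le\beta$ on $A_y$ and $\phi_y\ge1$ on $A_{1-y}$.*

Let $B\ge1$ be an integer that bounds both functions on $A_0\cup A_1$. Define the matrix $\hat\Phi_y$ by $(\hat\Phi_y)_{u,i}=\phi_y(\mathbf e_{z_{u,i}}/p)$, where $\mathbf e_j$ is the $j$-th unit vector and $\mathbf e_\perp=0$. Its mean $\Phi_y$ has entries in $[0,B]$, and
$$\Gamma\le\Phi_0\le\beta+B\Gamma,\qquad 1-\Gamma\le\Phi_1\le\beta+B(1-\Gamma).\tag{3}$$

We fit score matrices $S_0,S_1$ to these surrogates. The fitting uses the deterministic polynomial-time algorithm of Alon and Naor [1]. Given $X$, it finds sign vectors with $N^{-2}\mathbf f^\top X\mathbf f'\ge c_0\|X\|_\square$, where $c_0>0$ is an absolute constant.

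> **Algorithm 1: Alternating Calibration** (for $\beta<1$)
>
> **Input:** the records, a rational $\varepsilon\in(0,1]$, and the matrix $G$. For learning, take $G\equiv1$.
>
> 1. Set $S_0=S_1=0$, $\tau=\varepsilon^2/k$, $T=\lceil2B^2/\tau^2\rceil+1$ and $G_\pm=\max\{\pm G,0\}$.
> 2. Let $D_0=\{S_0\le\beta+\varepsilon\}$ and $D_1=\{S_1\le\beta+\varepsilon\}\setminus D_0$. Let $U$ be the set of remaining pairs.
> 3. For each $y\in\{0,1\}$ and each weight matrix
> $$M\in\{G_+\mathbf 1_{D_y},\ \ G_-\mathbf 1_{D_y},\ \ \mathbf 1_U(S_{1-y}-\beta)/B\},$$
> run the Alon–Naor algorithm on $M(\hat\Phi_y-S_y)$.
> 4. Suppose one of the six runs returns $\mathbf f,\mathbf f'$ of value at least $2\tau$, and fewer than $T$ updates have been made. Add $\tau M\cdot(\mathbf f\mathbf f'^\top)$ to that $S_y$, clip it to $[0,B]$, and go to step 2.
>
> **Output:** the partition $D_0,D_1,U$.

For estimation, let $\tilde{\mathbf R}$ equal $\beta/2$ on $D_0$, $1-\beta/2$ on $D_1$ and $1/2$ on $U$. Return $\mathcal P(\hat{\mathbf R},\tilde{\mathbf R})$. If $\beta=1$, use $\tilde{\mathbf R}\equiv1/2$.

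For learning with $\beta<1/2$, let $F=1-\mathbf 1_{D_0}$. Return $F$ under absolute error and $\beta+(1-2\beta)F$ under squared error. If $\beta\ge1/2$, return the constant $1/2$.

### 3.4 Theoretical Analyses

**Theorem 3.3 (Efficient Upper Bound).** *If $pN\ge Ck^4/\varepsilon^8$, these procedures run in polynomial time. Their errors exceed $\beta/2$ and $H(\min\{\beta,\frac12\})$, respectively, by at most*
$$C\left(\varepsilon+\frac{\zeta\log(1/\zeta)}{\varepsilon}+e^{-N}\right).$$

**Theorem 3.4 (Exhaustive Search).** *If $\beta<1$, an exponential-time algorithm outputs a binary matrix $\hat F$ with*
$$\mathbb E\langle|\hat F-\mathbf R^*|\rangle\le C\left(\zeta+\sqrt{\frac{k\log(4k+1)}{pN}}\right).$$
*The same bound holds for the errors of the learner $\hat F$ and the estimator $\mathcal P(\hat{\mathbf R},\hat F)$.*

**Theorem 3.5 (Lower Bound).** *Under Assumption 1 and the first two conditions of (2), for every fixed $\zeta\in(0,1/e)$,*
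$$\mathrm{Est}(\zeta)\ge\beta/2,\qquad \mathrm{Learn}(\zeta)\ge H(\min\{\beta,\tfrac12\}).$$

*Proof Sketch.* Give each user a secret $\mathbf s_u$ and each item a vector $\mathbf x_i$. Draw a label for each pair from a periodic function of $v=\mathbf s_u^\top\mathbf x_i$, using a frequency that is slightly and independently perturbed for that pair. Under LWE, the whole label matrix looks like independent coins with mean close to $\beta$.

For typical $v$, of order $\sqrt n$, the perturbation barely matters and the label is almost deterministic. For much larger $|v|$, it averages the periodic function down to at most $\beta$. The feedback model can explain that level even if the pair is truly disliked. Hence the true logit needs to follow only $O(\sqrt n)$ oscillations, which a polynomial of degree $O(\sqrt n)$ can do. This gives embeddings of dimension $\exp(O(\sqrt n\log n))$, far below the cost of breaking LWE. ∎

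## 4 Consequences for MNAR and OME

In this section ratings are binary, all model parameters are rational, and vectors list the coordinates (like, dislike).

### 4.1 Inaccurate Flip Rates

Let selection be independent of the ratings, with known propensity $p$. Let the flip rates of each pair lie within $\Delta$ of $\hat\rho_{01}$ and $\hat\rho_{10}$, where $\Delta\le\min\{\hat\rho_{01},\hat\rho_{10}\}$ and $2\Delta<\hat\kappa$.

**Corollary 4.1 (Optimality of OME-DR).** *In this model $\beta=2\Delta/\hat\kappa$. With fixed bounded imputed errors, OME-DR has error at most $\Delta/\hat\kappa+o(1)$. Under Assumption 1 and (2), no polynomial-time estimator has a smaller limiting worst-case error, while exhaustive search achieves $C\zeta$.*

*Proof.* Both polytopes consist of vectors $(q,1-q)$. In $A_0$ we have $|q-\hat\rho_{10}|\le\Delta$, and in $A_1$ we have $|q-(1-\hat\rho_{01})|\le\Delta$. The set $(1-t)A_0+tA_1$ is $A_0$ shifted by $t\hat\kappa$, so $\beta_0=2\Delta/\hat\kappa$. The same holds for $\beta_1$.

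Given $\mathbf R^*$, the summand in (1) has mean $\ell(\hat r,0)+G(q-\hat\rho_{10})/\hat\kappa$. This is within $\Delta/\hat\kappa$ of the true loss. The variance of the average is $O(1/(pN^2))=o(1)$. Now apply Theorem 3.1. ∎

Thus the terms $(\rho-\hat\rho)/\hat\kappa$ in the bias formula of [13, Theorem 3.1] cannot be improved efficiently when the flip-rate errors vary by pair.

### 4.2 Inaccurate Propensities

Now let the flip rates be constant and known exactly. The probability of observing a rating may be any number in $[p,\Lambda p]$, depending on the pair, the true preference and the noisy rating. Write $\rho=\max\{\rho_{01},\rho_{10}\}$.

**Corollary 4.2 (Joint Cost of MNAR and OME).** *In this model,*
$$\beta_0=\min\left\{1,\ \frac{\Lambda-1}{\kappa}\min\left\{\rho_{10},\frac{1-\rho_{10}}{\Lambda}\right\}\right\},$$
*and $\beta_1$ is given by the same formula with $\rho_{01}$ in place of $\rho_{10}$. In particular, if $(\Lambda+1)\rho\le1$, then Theorem 3.1 applies with*
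$$\beta=\frac{(\Lambda-1)\,\rho}{1-\rho_{01}-\rho_{10}}.$$

*Proof.* With $q=\rho_{10}+t\kappa$, the set $(1-t)A_0+tA_1$ is the box $[q,\Lambda q]\times[1-q,\Lambda(1-q)]$. It meets $A_0$ exactly when $q\le\Lambda\rho_{10}$ and $\Lambda(1-q)\ge1-\rho_{10}$. Solving for $t$ gives $\beta_0$, and $\beta_1$ is symmetric. If $(\Lambda+1)\rho\le1$, the inner minimum is the flip rate and $(\Lambda-1)\rho\le1-2\rho\le\kappa$. ∎

So $\beta=0$ if there are no flips or if the propensities are exact. The table shows the limits of Theorem 3.1, as $\zeta\to0$, at the flip rates $\rho_{01}=0.2$ and $\rho_{10}=0.1$ used in the experiments of [13]. The entries are computed from the formulas.

| $\Lambda$ | 1 | 1.5 | 2 | 2.75 | 4 |
|---|---|---|---|---|---|
| Efficient estimation error | 0 | 1/14 | 1/7 | 1/4 | 3/7 |
| Efficient misclassification rate | 0 | 1/7 | 2/7 | 1/2 | 1/2 |
| Exhaustive search, either task | 0 | 0 | 0 | 0 | 0 |

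For $2.75\le\Lambda<8$, the data determine almost all true preferences, yet no efficient learner beats coin flipping in the worst case.

## 5 Related Work

### 5.1 Debiased Recommendation

Li et al. [13] combine propensity weighting [18] with the unbiased surrogate loss of [16]. Bounded errors in propensities also appear in sensitivity analyses for recommendation [8]. Our preference model is that of one-bit matrix completion [4].

Hardt et al. [10] prove conditional hardness of matrix completion when the revealed entries are chosen adversarially. In our instances, entries are revealed independently. Verchand et al. [19] study statistical and computational limits under MNAR data for Gaussian mean, covariance and regression problems. To our knowledge, the optimal polynomial-time error for MF under uncertain feedback had not been determined.

### 5.2 Outcome Measurement Error

For halfspaces with Massart noise at rate $\eta$, noisy-label error $\eta+\varepsilon$ is achievable efficiently [3, 5]. This is optimal for statistical query algorithms [15], following [6]. Under LWE, [7] proves a lower bound of $\Omega(\eta)$.

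From [6, 7] we borrow the use of periodic patterns with a randomized frequency, and their linearization by monomial features. The row-by-row hybrid argument is the one used for pseudorandom synthesizers [2, 14]. The new steps in the lower bound are an item distribution that does not depend on the secrets, and a one-sided polynomial approximation of the logit. The latter makes every pair consistent with the feedback model.

Algorithm 1 uses the potential argument of weak regularity [9] and multicalibration [11]. Region-based learning under Massart-type noise appears in [3, 5].

## 6 Conclusion

For logistic MF with vanishing Bayes error, in the regime (2) and under subexponential LWE, one number $\beta$ determines the best efficient estimation and learning errors. It shows that OME-DR is optimal under pair-dependent errors in the flip rates, and it gives the exact joint cost of flips and rating-dependent selection.

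The results are asymptotic and worst-case, and we report no experiments. The lower bound needs the errors to vary across pairs, so it does not cover a single unknown pair of flip rates with exact propensities. It also needs $k$ to grow faster than any power of $\log N$. Smaller dimensions and the exact dependence on a fixed $\zeta$ remain open.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[2] A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.

[3] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[4] M. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[5] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

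[6] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

[7] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022. arXiv:2207.14266.

[8] S. Ding et al. Addressing unmeasured confounder for recommendation with sensitivity analysis. *KDD*, 2022.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[10] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[11] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[12] D. Jackson. *The Theory of Approximation*. AMS, 1930.

[13] H. Li, C. Zheng, W. Wang, H. Wang, F. Feng, and X.-H. Zhou. Debiased recommendation with noisy feedback. *KDD*, 2024.

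[14] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *JCSS*, 1999.

[15] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

[16] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[17] T. Rivlin. *An Introduction to the Approximation of Functions*. Dover, 1981.

[18] T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: Debiasing learning and evaluation. *ICML*, 2016.

[19] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

## A Proofs

### A.1 Proof of Lemma 3.2

By symmetry, take $y=0$. Let $\mathcal K$ be the convex hull of $\{0\}\times A_0$ and $\{1\}\times A_1$. Then $\beta_0$ is the maximum of $t$ over $(t,a)\in\mathcal K$ and $a'\in A_0$, subject to $a=a'$. Linear programming duality gives a rational vector $\lambda$ with
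$$\beta_0=m+\max_{a'\in A_0}\lambda^\top a',\qquad m=\max_{(t,a)\in\mathcal K}(t-\lambda^\top a).$$
Set $\phi_0(a)=\lambda^\top a+m$. Then $\phi_0(a)\ge t$ on $\mathcal K$, and $\phi_0\le\beta_0$ on $A_0$. ∎

### A.2 Proof of Theorem 3.3

The constant rules have the stated errors, so assume $\beta<1$. The entries of $\hat\Phi_y-\Phi_y$ are independent and centered, with size and variance at most $C/p$. For fixed $X$ with entries in $[-1,1]$ and $0<\tau\le1$, Bernstein's inequality gives
$$\mathbb P\big(|\langle X(\hat\Phi_y-\Phi_y)\rangle|>\tau\big)\le2e^{-pN^2\tau^2/C}.\tag{4}$$

**Step 1: uniform concentration.** An update is specified by one of six choices of $(y,M)$ and one of $4^N$ choices of sign vectors. The list of updates determines the state. Hence at most $e^{CNT}$ matrices $X=M\cdot(\mathbf f\mathbf f'^\top)$ can arise in states reachable by at most $T$ updates. This collection does not depend on the records.

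Since $pN\tau^4\ge C$, a union bound in (4) shows that all these deviations are at most $\tau$, except with probability $e^{-N}$. We work on this event. Its complement adds at most $e^{-N}$ to either error.

**Step 2: termination.** An update has $\langle X(\Phi_y-S_y)\rangle\ge\tau$. Clipping moves $S_y$ closer to $\Phi_y$, so $\langle(S_y-\Phi_y)^2\rangle$ falls by at least $2\tau^2-\tau^2=\tau^2$. The sum of the two potentials starts at no more than $2B^2$. Thus the algorithm stops before its cap of $T$ updates.

At termination, all six choices satisfy
$$\|M(\Phi_y-S_y)\|_\square\le(2/c_0+1)\tau.\tag{5}$$
The number of updates and the bit lengths are polynomial in all cases.

**Step 3: the labelled regions.** Apply (5) with all-ones sign vectors, and use (3):
$$\begin{aligned}
0&\le\langle G_\pm\mathbf 1_{D_0}\Gamma\rangle\le(\beta+\varepsilon)\langle G_\pm\mathbf 1_{D_0}\rangle+C\tau,\\
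0&\le\langle G_\pm\mathbf 1_{D_1}(1-\Gamma)\rangle\le(\beta+\varepsilon)\langle G_\pm\mathbf 1_{D_1}\rangle+C\tau.
\end{aligned}\tag{6}$$

**Step 4: the remaining region is small.** Define
$$\begin{aligned}
J&=\mathbf 1_U\big[(S_1-\beta)(\Phi_0-S_0)-(S_0-\beta)(\Phi_1-S_1)\big]\\
&=\mathbf 1_U\big[(S_1-\beta)(\Phi_0-\beta)-(S_0-\beta)(\Phi_1-\beta)\big].
\end{aligned}$$
The first expression and (5) give $\|J\|_\square\le C\tau$. The matrix $\Theta$ is a sum of $k$ outer products of vectors in $[-1,1]^N$. Therefore $\langle J\Theta\rangle\le Ck\tau=C\varepsilon^2$.

On $U$, both $S_0-\beta$ and $S_1-\beta$ lie in $(\varepsilon,B]$. Where $\Theta\ge0$, (3) gives $\Phi_0-\beta\ge1-\beta-\Xi$ and $\Phi_1-\beta\le B\Xi$. The second expression for $J$ then gives $J\ge\varepsilon(1-\beta)-2B^2\Xi$ on these pairs of $U$. Where $\Theta<0$, the same bound holds for $-J$. Hence
$$\varepsilon(1-\beta)\langle\mathbf 1_U|\Theta|\rangle\le C\varepsilon^2+2B^2\langle\Xi|\Theta|\rangle.$$

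Since $|\Theta|\le\log(1/\Xi)$, Jensen's inequality gives $\langle\Xi|\Theta|\rangle\le\zeta\log(1/\zeta)$. Also, $|\Theta|<1$ implies $\Xi>1/4$, which holds on at most a $4\zeta$ share of the pairs. It follows that
$$\langle\mathbf 1_U\rangle\le C\big(\varepsilon+\zeta\log(1/\zeta)/\varepsilon\big).\tag{7}$$

**Step 5: the two tasks.** We have $\mathbb E\langle|\mathbf R^*-\Gamma|\rangle\le2\zeta$, so replacing $\mathbf R^*$ by $\Gamma$ costs at most $2\zeta$.

For estimation, (6) gives
$$|\langle G_\pm\mathbf 1_{D_y}(\Gamma-\tilde{\mathbf R})\rangle|\le(\beta/2+\varepsilon)\langle G_\pm\mathbf 1_{D_y}\rangle+C\tau.$$
Sum over both signs and both $y$, use $G_++G_-\le1$, and add (7).

For learning, (6) with $G\equiv1$ and (7) bound $\mathbb E\langle|F-\mathbf R^*|\rangle$ by $\beta$ plus the stated remainder. The squared error of $\beta+(1-2\beta)F$ equals $\beta^2+(1-2\beta)\langle|F-\mathbf R^*|\rangle$, which gives the other claim. ∎

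### A.3 Proof of Theorem 3.4

Let $\hat\Psi=\hat\Phi_0-(1+\beta)/2$, $\Psi=\mathbb E\hat\Psi$ and $F^*=\mathbf 1\{\Theta>0\}$. By (3), every binary matrix $F$ satisfies
$$\langle\Psi(F^*-F)\rangle\ge\tfrac{1-\beta}{2}\langle|F^*-F|\rangle-B\zeta.\tag{8}$$

Let $\mathcal F$ consist of the patterns $\mathbf 1\{\Theta'>0\}$ from embeddings whose entries are multiples of $1/(2k)$ in $[-1,1]$. Then $|\mathcal F|\le(4k+1)^{2Nk}$. Rounding the true embeddings changes each logit by at most $1/2$. So some member of $\mathcal F$ differs from $F^*$ on at most a $4\zeta$ share of the pairs.

Let $\hat F$ maximize $\langle\hat\Psi F\rangle$ over $\mathcal F$, and put $\tau=C\sqrt{k\log(4k+1)/(pN)}$. We may assume $\tau\le1$. By (4), with probability at least $1-e^{-N}$, we have $|\langle(\hat\Psi-\Psi)F\rangle|\le\tau$ for all $F\in\mathcal F$. Since $|\Psi|\le B$, this gives
$$\langle\Psi(F^*-\hat F)\rangle\le4B\zeta+2\tau.$$
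Combine this with (8) and $\mathbb E\langle|F^*-\mathbf R^*|\rangle\le\zeta$. The last claim of the theorem follows from $|G|\le1$. ∎

### A.4 Proof of Theorem 3.5

Assume $\beta>0$. Exchanging the labels if necessary, take $\beta=\beta_0$. By the definition of $\beta_0$ and convexity, there are rational $a_0\in A_0$ and $a_1\in A_1$ with
$$(1-\theta)a_0+\theta a_1\in A_0\qquad\text{for all }0\le\theta\le\beta.\tag{9}$$

Fix rationals $b\in(0,1)$ with $b\le\beta$, and $0<\delta<\min\{b,1-b\}/10$. Put $t=b-\delta$. Fix $\alpha\in(1/(2c),1)$, and let $N=\lceil\exp(n^\alpha)\rceil$ with $n$ large. In this subsection, $O(\cdot)$ may depend on these fixed parameters.

**The planted matrix.** Let $g$ be a 1-periodic trapezoidal function with mean $t$. It takes the values $\delta$ and $1-\delta$, joined by two linear ramps of length $\delta$ in each period. The choice of $\delta$ allows this, and $g$ is $(1/\delta)$-Lipschitz.

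Put $\omega=\delta^2/\sqrt n$ and $V=\sqrt n/\delta^3$. For independent $\nu\sim\mathrm{Unif}[1-\omega,1]$ and $e\sim\mathcal N(0,1/n)$, define
$$W(v)=\mathbb E\,g(\nu v+e).$$
Draw independent uniform vectors $\mathbf s_u\in\{\pm1\}^n$ and $\mathbf x_i\in[-\frac12,\frac12)^n$, and let $v_{u,i}=\mathbf s_u^\top\mathbf x_i$. Given these, let $Y^{\mathrm{pl}}$ have independent $\mathrm{Bern}(W(v_{u,i}))$ entries. Let $Y^0$ have independent $\mathrm{Bern}(t)$ entries.

**Lemma A.1 (Pseudorandomness).** *Under Assumption 1, there is no $\mathrm{poly}(N)$-time test $\mathcal T$ with values in $[0,1]$ and no constant $\varepsilon>0$ such that $\mathbb E\mathcal T(Y^0)-\mathbb E\mathcal T(Y^{\mathrm{pl}})\ge\varepsilon$ for all large $n$.*

*Proof.* We first turn challenge samples into one row. For each item $i$, draw a fresh $\nu$. Read samples $(\mathbf h,d)$ until $\mathbf h\in[-\nu/2,\nu/2)^n$. Set $\mathbf x_i=\mathbf h/\nu$ and draw $y_i\sim\mathrm{Bern}(g(d))$.

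Given $\nu$, the vector $\mathbf x_i$ is exactly uniform on $[-\frac12,\frac12)^n$. It is therefore independent of $\nu$, and its law does not involve the secret. For LWE samples, $d=\nu\,\mathbf s^\top\mathbf x_i+e\bmod1$, so $y_i\sim\mathrm{Bern}(W(\mathbf s^\top\mathbf x_i))$ given $\mathbf s$ and $\mathbf x_i$. For null samples, $y_i\sim\mathrm{Bern}(t)$ independently of $\mathbf x_i$.

Each sample is usable with probability $\nu^n\ge e^{-\sqrt n}$. So $\lceil ne^{\sqrt n}\rceil$ samples per item suffice, except with total probability $Ne^{-n}=o(1/N)$.

Now choose $j$ uniformly from $\{1,\dots,N\}$ and use this row as row $j$. Generate the earlier rows from the planted law, using the same $\mathbf x_i$ and fresh secrets. Fill the later rows with independent $\mathrm{Bern}(t)$ entries. Answer "null" with probability equal to the output of $\mathcal T$.

The two challenge cases produce consecutive hybrids between $Y^0$ and $Y^{\mathrm{pl}}$. By telescoping, the advantage is at least $\varepsilon/N-o(1/N)$. Since $\alpha>1/2$, the running time is $2^{O(n^\alpha)}$. This contradicts Assumption 1. ∎

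**Lemma A.2 (Low-Degree Logit).** *For large $n$, there is a polynomial $P$ of degree $O(\sqrt n)$, with absolute coefficients summing to $e^{O(\sqrt n)}$, such that $\gamma(v)=\sigma(P(v))$ satisfies*
$$0\le\theta(v):=\frac{W(v)-\gamma(v)}{1-\gamma(v)}\le b\qquad\text{for all }v\in\mathbb R.\tag{10}$$
*Moreover, for $v=v_{u,i}$,*
$$\mathbb E[W-\gamma]\le2\delta,\qquad\mathbb E\min\{\gamma,1-\gamma\}\le6\delta,\qquad\mathbb E\gamma\ge b-5\delta.\tag{11}$$

*Proof.* The function $W$ takes values in $[\delta,1-\delta]$ and is $(1/\delta)$-Lipschitz. The average of $g$ over an interval of length $L'$ is at most $t+1/L'$. As $\nu v$ is uniform on an interval of length $\omega|v|$,
$$W(v)\le t+\delta=b\qquad\text{for }|v|\ge V.\tag{12}$$

Let $\psi=\sigma^{-1}(W)$ and $L=\log(1/\delta)$. Then $|\psi|\le L$, and $\psi$ is $(2/\delta^2)$-Lipschitz. Jackson's theorem [12, 17] states that a $\lambda$-Lipschitz function on $[-R,R]$ is within $O(\lambda R/D)$ of a polynomial of degree at most $D$. So for some $D$ of order $\sqrt n$, there is a polynomial $P_0$ of degree at most $D$ with $|P_0-\psi|\le\delta$ on $[-2V,2V]$.

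Expand $P_0(2Vw)$ in Chebyshev polynomials $T_j(w)$. Each coefficient has size at most $2(L+1)$. By the three-term recurrence, the absolute coefficients of $T_j$ sum to at most $3^j$. Hence those of $P_0(2Vw)$ sum to at most $(L+1)3^{D+1}$. Define
$$P(v)=P_0(v)-\delta-\delta(v/V)^{2D}.$$
Since $V\ge1$, this polynomial has the stated degree and coefficient bounds.

On $[-2V,2V]$ we have $P\le\psi$. For $w=|v|/(2V)\ge1$ and large $n$,
$$P(v)\le(L+1)3^{D+1}w^D-\delta\,4^Dw^{2D}\le-L\le\psi(v).$$
Thus $\gamma\le W$ everywhere, and $\theta\ge0$.

For $|v|\le V$ we have $P\ge\psi-3\delta$. Therefore $W-\gamma\le\delta$ and
$$1-\theta=\frac{1+e^{P}}{1+e^{\psi}}\ge e^{-3\delta}\ge1-b.$$
For $|v|>V$, (12) gives $\theta\le W\le b$. This proves (10).

For the random variable $v=v_{u,i}$, we have $\mathbb Ev^2\le n$. So $\mathbb P(|v|>V)\le\delta^6$, which gives $\mathbb E[W-\gamma]\le2\delta$. Next,
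$$\mathbb E|W(v)-g(v)|\le(\omega\,\mathbb E|v|+\mathbb E|e|)/\delta\le2\delta.$$
Finally, $v\bmod1$ is uniform. Hence $\mathbb Eg(v)=t$ and $\mathbb E\min\{g(v),1-g(v)\}\le2\delta$. The triangle inequality gives the other two bounds in (11). ∎

**The planted matrix comes from a valid instance.** Set $\Theta_{u,i}=P(v_{u,i})$. Each power $(\mathbf s^\top\mathbf x)^j$ is a sum of $n^j$ products of a monomial in $\mathbf s$ and a monomial in $\mathbf x$, and all these monomials lie in $[-1,1]$. Split each coefficient of $P$ into equal parts of size at most 1, and absorb those parts into the user coordinates.

This gives embeddings with entries in $[-1,1]$ and dimension $\exp(O(\sqrt n\log n))$. The dimension is at most $k$ because $\alpha c>1/2$. Pad the embeddings with zeros. Choose
$$a_{u,i,1}=a_1,\qquad a_{u,i,0}=(1-\theta(v_{u,i}))\,a_0+\theta(v_{u,i})\,a_1.$$
These vectors are allowed, by (9) and (10). By (11) and Markov's inequality, the Bayes error is at most $\zeta$ except with probability $6\delta/\zeta$.

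We can generate the data of this instance as follows. Draw $r^*_{u,i}\sim\mathrm{Bern}(\gamma(v_{u,i}))$. Set $y_{u,i}=1$ if $r^*_{u,i}=1$, and otherwise draw $y_{u,i}\sim\mathrm{Bern}(\theta(v_{u,i}))$. Then draw the record by the rule
$$\mathbb P(z_{u,i}=j\mid y_{u,i})=p\,a_{y_{u,i}}(j),\qquad j\ne\perp.\tag{13}$$
The matrix $Y=(y_{u,i})$ has the law of $Y^{\mathrm{pl}}$, and $\mathbb E\langle|Y-\mathbf R^*|\rangle\le2\delta$. A test that holds $Y$ can generate the records by (13) without knowing the embeddings.

**Learning.** Take $b=\min\{\beta,1/2\}$. Suppose a polynomial-time learner has worst-case error at most $H(b)-\varepsilon$ for all large $N$. The test generates records from $Y$ by (13), runs the learner, and outputs $\mathcal P(\hat{\mathbf R},Y)$. Then
$$\mathbb E\mathcal T(Y^{\mathrm{pl}})\le H(b)-\varepsilon+6\delta/\zeta+2\delta.$$

Under $Y^0$, fix a pair and replace its record by $\perp$. This changes the learner's input with probability $O(p)$, and makes the prediction independent of that pair's label. Since $H$ is 1-Lipschitz,
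$$\mathbb E\mathcal T(Y^0)\ge H(t)-O(p)\ge H(b)-\delta-o(1).$$
For small enough $\delta$, these two bounds contradict Lemma A.1.

**Estimation.** Suppose a polynomial-time estimator has worst-case error at most $\beta/2-\varepsilon$ for all large $N$. Take $b\ge\beta-\varepsilon$ and $\hat{\mathbf R}=0$, so that $\mathcal P^*=\langle\mathbf R^*\rangle$. Let $\hat{\mathcal E}$ be the estimate, clipped to $[0,1]$, computed from records generated by (13). By (11), under $Y^{\mathrm{pl}}$,
$$\mathbb E\hat{\mathcal E}\ge b-5\delta-6\delta/\zeta-(\beta/2-\varepsilon)\ge\beta/2-5\delta-6\delta/\zeta.$$

The records generated from $Y^0$ also come from a valid instance. Take $\Theta\equiv-k$, so that $\gamma=\sigma(-k)=o(1)$, and use $\theta=(t-\gamma)/(1-\gamma)\in[0,b]$ in the construction above. This instance has Bayes error $o(1)$ and $\mathbb E\mathcal P^*=o(1)$. Hence, under $Y^0$,
$$\mathbb E\hat{\mathcal E}\le\beta/2-\varepsilon+o(1).$$
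For small enough $\delta$, the test $\mathcal T=1-\hat{\mathcal E}$ contradicts Lemma A.1. ∎

### A.5 Proof of Theorem 3.1

The lower bounds are Theorem 3.5. For the upper bounds, apply Theorem 3.3 with a rational $\varepsilon\le1$ within a factor of two of $\sqrt{\zeta\log(1/\zeta)}$. Its sampling condition holds for large $N$ by (2). The last statement follows from Theorem 3.4, because (2) implies $k\log(4k+1)/(pN)\to0$. ∎
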